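# Singular Value Bounds for the Recursive-Least-Squares Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $H^\infty$ norm of the RLS (Recursive-Least-Squares) algorithm is the largest singular value of the map from disturbances to prediction errors. We bound *all* the singular values, for scalar outputs, no forgetting and any finite horizon. The known bounds $\sqrt r\pm1$ on the norm are triangle inequalities, and the angles of the triangle give upper and lower bounds for each singular value, attained under divisibility conditions. For bounded inputs the singular values, truncated at 2, follow a single curve: the $k$th is within $Cn/L$ of $2/\sqrt{1+(2\pi k/L)^2}$. Here $n$ is the number of weights, $L$ is the log-determinant of the normalized information matrix, and $C$ depends only on the regularization and the input bound. For such inputs RLS amplifies $\frac{\sqrt3}{2\pi}L+O(n)$ independent disturbances. We also give a necessary and sufficient condition for the limiting law when $L/n\to\infty$, and find the infimum of the $H^\infty$ norm for given $n$ and $L$.

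## 1 Introduction

Worst-case analysis judges an adaptive algorithm by the single disturbance that harms it most. It does not say whether that disturbance is isolated or belongs to a large space of similar ones. In this note we settle that point for least squares.

Consider the model

$$d_i=h_iw+v_i,\qquad 0\le i<N, \tag{1.1}$$

with known $1\times n$ inputs $h_i$ (real or complex), unknown weights $w$ and arbitrary disturbances $v_i$. The RLS estimates are

$$w_i=w_{i-1}+\frac{P_ih_i^*}{r_i}(d_i-h_iw_{i-1}),\qquad w_{-1}=0, \tag{1.2}$$

where $r_i=1+h_iP_ih_i^*$ and, for some $\mu>0$,

$$P_{i+1}=P_i-\frac{P_ih_i^*h_iP_i}{r_i}=(P_i^{-1}+h_i^*h_i)^{-1},\qquad P_0=\mu I. \tag{1.3}$$

The prediction errors are $e_i=h_i(w-w_{i-1})$. A zero input produces neither an error nor an update, so we assume throughout that $h_i\ne0$.

Let $T$ be the matrix that maps $(\mu^{-1/2}w,v_0,\dots,v_{N-1})$ to $(e_0,\dots,e_{N-1})$. Denote its singular values by $\sigma_1\ge\sigma_2\ge\cdots$, with $\sigma_k=0$ for $k>N$. The $H^\infty$ norm is $\sigma_1$, for which Hassibi and Kailath obtained the following result [1], developed further in [2].

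**Theorem 1.1 (Bounds on the Norm [1])** *If $r=\max_i r_i$, then $\sqrt r-1\le\sigma_1\le\sqrt r+1$.*

These inequalities say that $1$, $\sqrt r$ and $\sigma_1$ are the sides of a triangle. What do its angles measure? We shall see that they govern the counting function

$$\nu(\gamma)=\#\{k:\sigma_k>\gamma\}. \tag{1.4}$$

This is the largest dimension of a space of disturbances whose energies are all amplified by more than $\gamma^2$. Equivalently, it is the least number of linear constraints on the disturbance that bring the worst-case gain down to $\gamma$. The LMS algorithm with learning rate $\mu<1/\max_i h_ih_i^*$ amplifies no disturbance [3], so $\nu(1)$ counts the directions in which RLS fails the LMS guarantee.

Later worst-case studies of RLS and the Kalman filter [4,5], and of the related matrix-weighted Hardy inequalities [6], bound a norm or a cumulative loss. We know of results on the remaining singular values for two scalar input sequences. If $n=1$ and $r_i$ is constant, $TT^*$ is essentially the Kac–Murdock–Szegő matrix [7]. If $n=1$ and $h_i=1$, it is the Hilbert $L$-matrix, for which $\lim\nu(\gamma)/\log N$ was found by Pushnitski [8] and Štampach [9]. For constant $r_i$, the case $k=1$ of our upper bound is also closely related to the numerical radius inequalities of [10,11].

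The bounds below hold in every dimension and require neither stationarity nor persistence of excitation. They show that the density found in [8,9] for a constant scalar input is shared by *every* bounded input sequence, with a remainder that is bounded in $N$. A classical precedent for such insensitivity is the trace formula for the spectral tail of a dissipative Volterra operator [12]. Our proofs combine the inertia interpretation of indefinite Riccati recursions [13] with the matrix Prüfer angle of oscillation theory [14]. The main new step is to measure this angle from the apex of the above triangle.

## 2 Singular Value Bounds

For $\rho\ge1$ and $\sqrt\rho-1<\gamma<\sqrt\rho+1$, define

$$\beta(\rho,\gamma)=\arccos\frac{1+\rho-\gamma^2}{2\sqrt\rho},\qquad 
\theta(\rho,\gamma)=\arccos\frac{1+\rho-(\rho-1)^2/\gamma^2}{2\sqrt\rho}. \tag{2.1}$$

In the triangle with sides $1,\sqrt\rho,\gamma$, the angle opposite $\gamma$ is $\beta$, and $\theta$ is the difference of the other two angles. If $\rho>1$, then as $\gamma$ increases $\beta$ rises from $0$ to $\pi$ and $\theta$ falls from $\pi$ to $0$. Hence for $p>0$ and $0\le m<N$ the equation

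$$N\theta(\rho,\gamma)-p\,\beta(\rho,\gamma)=m\pi \tag{2.2}$$

has a unique solution, which we denote by $\gamma=\Gamma_\rho(N;p,m)$.

**Theorem 2.1 (Upper and Lower Bounds)** *Suppose that $1<\rho_-\le r_i\le\rho_+$ for all $i$. Let $1\le k\le N$ and $p=\min(k,n)$. Then*

$$\Gamma_{\rho_-}(N;n,k-1)\ \le\ \sigma_k\ \le\ \Gamma_{\rho_+}(N;p,k-p).$$

*The lower bound is attained by some input sequence if $n$ divides both $N$ and $k-1$. The upper bound is attained if $p$ divides both $N$ and $k$.*

The divisibility condition for the upper bound always holds when $k=1$. Also $\Gamma_\rho(N;n,0)\to\sqrt\rho+1$ as $N\to\infty$, and by causality the infinite-horizon norm is the supremum of the finite-horizon norms. This gives the following result.

**Corollary 2.1 (The Norm)** *For all $n$, $N$ and $\rho>1$, the maximum of $\sigma_1$ over inputs with $\max_i r_i\le\rho$ is $\Gamma_\rho(N;1,0)<\sqrt\rho+1$. On an infinite horizon, if $r_i\ge\rho>1$ for all $i$, the $H^\infty$ norm is at least $\sqrt\rho+1$.*

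Padding the inputs with zeros gives the dimension-free bound $\sigma_k\le\Gamma_{\rho_+}(N;k,0)$. This also applies to a finite-horizon Kalman predictor with scalar outputs and unit measurement noise weight, on taking $w$ to consist of the normalized initial state and process noise.

For bounded inputs most of the $r_i$ are eventually close to 1, and time is better measured by the information gained. Put

$$L=\sum_i\log r_i=\log\det\Big(I+\mu\sum_ih_i^*h_i\Big),\qquad q_i=1-\frac1{r_i},\qquad S=\sum_iq_i\log r_i.$$

Thus $S/L$ is a weighted average of the leverages $q_i=h_iP_{i+1}h_i^*$. We also need the mutually inverse functions

$$s(x)=\frac2{\sqrt{1+4x^2}}\quad(x\ge0),\qquad \xi(\gamma)=\sqrt{\frac1{\gamma^2}-\frac14}\quad(0<\gamma\le2).$$

**Theorem 2.2 (Universal Law)** *For all $n$, $N$, $\mu$ and all inputs,*

$$\Big|\nu(\gamma)-\frac{\xi(\gamma)}\pi L\Big|\le n+\frac{10\,S}{\pi\gamma^3\xi(\gamma)},\qquad 0<\gamma<2, \tag{2.3}$$

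*and*

$$\Big|\min(\sigma_k,2)-s\Big(\frac{\pi k}L\Big)\Big|\le\frac{5n+40S}L,\qquad k\ge1. \tag{2.4}$$

*For $\gamma>2$ we have $\nu(\gamma)\le\#\{i:\sqrt{r_i}>\gamma-1\}\le C_\gamma S$, where $C_\gamma$ depends only on $\gamma$.*

The truncation in (2.4) is needed, since $\sigma_1^2\ge\mu h_0h_0^*$ however large $L$ becomes.

**Corollary 2.2 (Bounded Inputs)** *If $h_ih_i^*\le\bar h^2$ for all $i$, then $S\le\frac32n\log(1+\mu\bar h^2)$. Consequently, for every $N$ and $k$,*

$$\Big|\min(\sigma_k,2)-\frac2{\sqrt{1+(2\pi k/L)^2}}\Big|\le\big(5+60\log(1+\mu\bar h^2)\big)\frac nL,$$

*and*

$$\Big|\nu(1)-\frac{\sqrt3}{2\pi}L\Big|\le\big(1+6\log(1+\mu\bar h^2)\big)\,n.$$

Corollary 2.2 puts the data dependence of RLS, noted in [1], in a different light. The norm depends on the data in a complicated way. Yet the number of amplified disturbances is determined, up to $O(n)$, by one determinant, which does not even depend on the order of the inputs.

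We have not optimized the constants, but the order $n/L$ cannot be improved. If $n\ge2$ coordinates are excited separately by the same scalar sequence, then $\sigma_k$ is constant on blocks of $n$ indices. For large $L/n$, the function $s(\pi k/L)$ changes by order $n/L$ across a block with $k$ near $L$.

The next result shows that $S/L$ is the right measure of departure from the law.

**Theorem 2.3 (Necessary and Sufficient Condition)** *Consider a sequence of problems, in which $n$, $N$, $\mu$ and the inputs may all vary, such that $n/L\to0$. Then $\nu(\gamma)/L\to\xi(\gamma)/\pi$ for every $\gamma\in(0,2)$ if and only if $S/L\to0$.*

In the lower bound for the norm, the term in $S$ can be removed.

**Theorem 2.4 (Best Lower Bound in Terms of $L/n$)** *Let $\beta_0\in(0,\pi)$ solve $2\beta_0\tan(\beta_0/2)=L/n$. Then for all inputs*

$$\sigma_1\ \ge\ 2\sin\frac{\beta_0}2\ \ge\ \frac2{\sqrt{1+(2\pi n/L)^2}}.$$

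*The middle term is the infimum of $\sigma_1$ over all horizons and inputs with the given $n$, $\mu$ and $L$.*

Since $L\ge\log(1+\mu\sum_i h_ih_i^*)$, the infinite-horizon norm of RLS is at least 2 whenever $\sum_i h_ih_i^*=\infty$, for every $\mu$.

## 3 Proofs

### 3.1 A backward Riccati recursion

From (1.2) and (1.3) we have $P_{i+1}^{-1}(w-w_i)=P_i^{-1}(w-w_{i-1})-h_i^*v_i$, so that

$$e_i=h_iP_i\Big(\mu^{-1}w-\sum_{j<i}h_j^*v_j\Big). \tag{3.1}$$

Taking inner products of the rows of $T$ shows that $M=TT^*$ has entries

$$M_{ij}=h_iP_{\max(i,j)}h_j^*. \tag{3.2}$$

Call $\gamma>0$ *regular* if $\gamma^2$ is not an eigenvalue of any trailing principal submatrix of $M$, including $M$ itself. Only finitely many $\gamma$ are excluded. For regular $\gamma$, set $Y_N=P_N$ and, for $i=N-1,\dots,0$,

$$Z_i=Y_{i+1}+P_i-P_{i+1},\qquad D_i=\gamma^2-h_iZ_ih_i^*,\qquad Y_i=Z_i+\frac{Z_ih_i^*h_iZ_i}{D_i}. \tag{3.3}$$

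**Lemma 3.1** *The $D_i$ are nonzero, and exactly $\nu(\gamma)$ of them are negative. The matrix $Y_0-P_0$ has at most $\nu(\gamma)$ negative eigenvalues.*

*Proof.* Apply symmetric Gaussian elimination to $\gamma^2I-M$, starting from the last index. By induction, after the indices above $i$ are eliminated, the remaining matrix is

$$\gamma^2I-\big[h_j(P_{\max(j,l)}+Y_{i+1}-P_{i+1})h_l^*\big]_{j,l\le i}.$$

Indeed, this matrix has last pivot $D_i$ and entries $-h_jZ_ih_i^*$ above that pivot, so (3.3) gives the next Schur complement. The pivots are nonzero by regularity, and Sylvester's law of inertia gives the count. The last claim follows from $Y_0-P_0=\sum_iZ_ih_i^*h_iZ_i/D_i$. ∎

### 3.2 A scalar angle

Fix $\rho\ge1$ and $\sqrt\rho-1<\gamma<\sqrt\rho+1$. Let $z$ be the apex of the triangle on the base $[0,1]$:

$$|z|=\gamma,\qquad |z-1|=\sqrt\rho,\qquad y=\operatorname{Im}z>0.$$

Then $\arg(z-1)=\pi-\beta$ and

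$$z^2-(\gamma^2+1-\rho)z+\gamma^2=0. \tag{3.4}$$

Let $\Delta=\{0\}\cup\{g:\operatorname{Im}(1/g)\ge y\}$. This is the closed disc of radius $1/(2y)$ tangent to the real axis at $0$ from below. For $c\neq0$ it follows that

$$\max_{g\in\Delta}\operatorname{Im}(cg)=\frac{|c|-\operatorname{Re}c}{2y}, \tag{3.5}$$

with a unique maximizer. For $r\ge1$ and $g\in\Delta$, write $a=r-1$ and define

$$J(r,g)=\gamma^2+az\,[1-(r-\rho)g]. \tag{3.6}$$

**Lemma 3.2** *$J(r,g)$ is nonzero and has an argument $\psi(r,g)\in(-\beta,2\pi-\beta)$, which is therefore continuous in $(r,g)$. The difference $\psi(r,g)-\theta$ has the sign of $r-\rho$, and vanishes when $r=\rho$.*

*Proof.* The number $1+(z-1)ag$ lies in the open half-plane of arguments $(-\beta,\pi-\beta)$. Put $g'=rg/(1+(z-1)ag)$. If $g\neq0$, then $1/g'=(1/g+a(z-1))/r$ has imaginary part at least $y$. Thus $g'\in\Delta$ in all cases. Using (3.4),

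$$J=[1+(z-1)ag]\,[\gamma^2+a(z-z^2g')]. \tag{3.7}$$

By (3.5), $\operatorname{Im}(z^2g')\le y$, with equality only at $g'=1/z$. The second factor therefore either equals $\gamma^2$ or has positive imaginary part. This proves the first claim.

At $r=\rho$, the value of $J$ is $J_\rho=\gamma^2+(\rho-1)z=z(\gamma^2-z)$. We have $|J_\rho|=\gamma^2\sqrt\rho$, $|J_\rho-\gamma^2|=(\rho-1)\gamma$ and $\operatorname{Im}J_\rho\ge0$. The law of cosines gives $\psi(\rho,g)=\theta$.

Now fix $g$ and let $c=\gamma^2-\bar z$, so that $\operatorname{Im}c=y$ and $2\operatorname{Re}c=\gamma^2+\rho-1$. Then

$$\frac J{J_\rho}=1+\frac{(r-\rho)\,t}{|c|^2},\qquad t=(1-ag)c.$$

Suppose that $t$ is real. Then $ag\ne0$, and $1/g=ac/(c-t)$ has imaginary part $-aty/|c-t|^2\ge y$. Hence $-at\ge|c-t|^2$, which implies $t<0$ and

$$-(r-\rho)t\ge|c|^2-\gamma^2t+t^2>|c|^2.$$

So $t$ can be real only when $r>\rho$ and $J/J_\rho<0$. In particular $\psi\ne\theta$ whenever $r\ne\rho$.

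Since $t=c$ at $r=1$, it also follows that $\operatorname{Im}t>0$ for $1\le r\le\rho$. Thus $\psi-\theta$ has the sign of $r-\rho$ near $r=\rho$, and by continuity it has that sign for all $r\ge1$. ∎

### 3.3 Counting with the angle

**Lemma 3.3** *Let $\rho,\gamma$ be as above, with $\gamma$ regular, and write $\nu=\nu(\gamma)$. There are $g_i\in\Delta$ such that the angles $\psi_i=\psi(r_i,g_i)$ satisfy*

$$\min(\nu,n)\,\beta+(\nu-n)_+\,\pi\ \le\ \sum_{i=0}^{N-1}\psi_i\ \le\ n\beta+\nu\pi. \tag{3.8}$$

*Proof.* If a matrix $G$ has positive definite imaginary part, its eigenvalues lie in the upper half-plane. Let $\phi(G)$ be the sum of their arguments, each taken in $(0,\pi)$. This is a continuous argument of $\det G$. It is unchanged by congruence, since congruence multiplies the determinant by a positive number and $GL_n(\mathbb C)$ is connected.

For $u\ne0$ we have $\operatorname{Im}(u^*G^{-1}u)<0$. Let $c\ne0$ have argument $\alpha\in[0,\pi]$. Following $\det(G+tcuu^*)/\det G=1+tc\,u^*G^{-1}u$ from $t=0$ to $t=1$ gives

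$$\phi(G+cuu^*)-\phi(G)\in(\alpha-\pi,\alpha). \tag{3.9}$$

Put $G_i=zP_i-Y_i$, and define

$$\psi_i=\phi(G_i)-\phi(G_{i+1})+\pi\,\mathbf 1_{\{D_i<0\}}. \tag{3.10}$$

We show that $\psi_i=\psi(r_i,g_i)$ for some $g_i\in\Delta$. Drop the index $i$ from $h,P,Z,D,r$, and set $a=r-1$, $b=Ph^*$ and $G=zP-Z$. Then

$$G=G_{i+1}+\frac{z-1}r\,bb^*,\qquad G_i=G-\frac{Zh^*hZ}D.$$

By (3.9), the first update contributes an amount in $(-\beta,\pi-\beta)$ to (3.10). The second, together with the indicator term, contributes an amount in $[0,\pi)$. Hence $\psi_i\in(-\beta,2\pi-\beta)$. Moreover, $\psi_i$ is an argument of $D\det G_i/\det G_{i+1}$, which we now compute.

Let $g=b^*G_{i+1}^{-1}b/(ar)$. Since $b^*P_{i+1}^{-1}b=ar$, diagonalizing $P_{i+1}^{-1/2}Y_{i+1}P_{i+1}^{-1/2}$ shows that $g$ is a convex combination of numbers $1/(z-\lambda)$ with $\lambda$ real. Thus $g\in\Delta$. The rank-one update formulas give

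$$\frac{\det G}{\det G_{i+1}}=1+(z-1)ag,\qquad b^*G^{-1}b=ag',$$

with $g'$ as in (3.7). Substituting $Z=zP-G$ gives

$$D\,\frac{\det G_i}{\det G}=\gamma^2-hZh^*-hZG^{-1}Zh^*=\gamma^2+az-z^2\,b^*G^{-1}b.$$

By (3.7), $D\det G_i/\det G_{i+1}=J(r,g)$. Hence $\psi_i=\psi(r,g)$.

Summing (3.10), and using Lemma 3.1 and $G_N=(z-1)P_N$, we obtain

$$\sum_i\psi_i=\pi\nu+\phi(G_0)-n(\pi-\beta).$$

Here $\phi(G_0)=\sum_j\arg(z-\lambda_j)$, where the $\lambda_j$ are the eigenvalues of $Y_0/\mu$. By Lemma 3.1, at most $\min(\nu,n)$ of them are less than 1. Therefore

$$(n-\min(\nu,n))(\pi-\beta)\le\phi(G_0)\le n\pi,$$

and (3.8) follows. ∎

*Proof of Theorem 2.1.* Suppose that $\sigma_k$ exceeds the stated upper bound $\Gamma$. Take $\rho=\rho_+$ and a regular $\gamma$ with $\Gamma<\gamma<\min(\sigma_k,\sqrt\rho+1)$. Then $\nu(\gamma)\ge k$, and $\psi_i\le\theta$ by Lemma 3.2. So (3.8) gives $N\theta-p\beta\ge(k-p)\pi$, which contradicts $\gamma>\Gamma$.

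Suppose instead that $\sigma_k$ is less than the stated lower bound $\Gamma$. Take $\rho=\rho_-$ and a regular $\gamma$ with $\max(\sigma_k,\sqrt\rho-1)<\gamma<\Gamma$. Then $\nu(\gamma)\le k-1$ and $\psi_i\ge\theta$. So $N\theta-n\beta\le(k-1)\pi$, which contradicts $\gamma<\Gamma$.

For attainment, consider the scalar inputs

$$h_i=\sqrt{(\rho-1)\rho^i/\mu},\qquad 0\le i<m. \tag{3.11}$$

They have $r_i=\rho$, so the two bounds coincide and the $j$th singular value is $\Gamma_\rho(m;1,j-1)$. Apply this sequence along $p$ coordinate axes in turn, with $m=N/p$. By (3.2), $M$ then consists of $p$ identical diagonal blocks. Hence

$$\sigma_{(j-1)p+1}=\dots=\sigma_{jp}=\Gamma_\rho(m;1,j-1)=\Gamma_\rho(N;p,(j-1)p).$$

Taking $\rho=\rho_+$ and $k=jp$ attains the upper bound. Using $n$ axes, $\rho=\rho_-$ and $k=(j-1)n+1$ attains the lower bound. ∎

### 3.4 The universal law

From now on we apply Lemmas 3.2 and 3.3 with $\rho=1$ and $0<\gamma<2$. Writing $\xi=\xi(\gamma)$, we have $\operatorname{Re}z=\gamma^2/2$, $y=\gamma^2\xi$, and

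$$\gamma y=\gamma^3\xi=\gamma^2\sqrt{1-\gamma^2/4}\le\frac8{3\sqrt3}<1.54. \tag{3.12}$$

**Lemma 3.4** *For $r\ge1$, $q=1-1/r$ and $g\in\Delta$,*

$$|\psi(r,g)-\xi\log r|\le\frac{10\,q\log r}{\gamma^3\xi}.$$

*Proof.* Let $\kappa=z/\gamma^2$, which has real part $1/2$, imaginary part $\xi$ and modulus $1/\gamma$. Then $J/\gamma^2=1+\kappa a-\kappa a^2g$.

By continuity, $|\psi(r,g)-\psi(r,0)|$ is the angle subtended at the origin by the segment from $J(r,0)$ to $J(r,g)$. It is therefore at most $\pi\min(\delta,1)$, where

$$\delta=\frac{|\kappa a^2g|}{|1+\kappa a|}\le\frac{a^2}{\gamma y\,(1+a/2)}\le\frac{a\log r}{\gamma y}.$$

If $r\le2.7$, then $a\log r\le2.7\,q\log r$. If $r\ge2.7$, then $\gamma y<1.54<2.7\,q\log r$. In both cases

$$\gamma y\,|\psi(r,g)-\psi(r,0)|\le2.7\pi\,q\log r. \tag{3.13}$$

Next, $\frac d{dt}\arg(1+\kappa t)=\xi/(1+t+t^2/\gamma^2)$. With $c=\gamma y\xi=\gamma(1-\gamma^2/4)$, this gives

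$$\gamma y\,\big(\xi\log r-\psi(r,0)\big)=\int_0^a\frac{c\,t^2}{\gamma^2(1+t)+t^2}\,\frac{dt}{1+t}.$$

Since $c\le\min(\gamma,1)$, we have $ct(1+t)\le\gamma t+t^2\le\frac54(\gamma^2+t^2)$. The integral therefore lies between $0$ and $\frac54\int_0^at(1+t)^{-2}dt\le\frac54q\log r$. Adding (3.13) proves the lemma, because $2.7\pi+\frac54<10$. ∎

*Proof of Theorem 2.2.* By (3.8), $|\pi\nu-\sum_i\psi_i|\le\pi n$. Lemma 3.4 then gives (2.3) for regular $\gamma$, and the right continuity of $\nu$ gives it for all $\gamma\in(0,2)$.

To obtain (2.4), put $\varepsilon=10S/L$. Since $|\xi'(t)|=1/(t^3\xi(t))=2/(t^2\sqrt{4-t^2})$, we may write (2.3) as

$$\Big|\frac{\pi\nu(\gamma)}L-\xi(\gamma)\Big|\le\frac{\pi n}L+\varepsilon|\xi'(\gamma)|.$$

If $2\varepsilon<\gamma\le2-\varepsilon$, then on $[\gamma-2\varepsilon,\gamma]$ we have $4-t^2\le3(4-\gamma^2)$, so $|\xi'(t)|\ge|\xi'(\gamma)|/2$. Integrating over this interval gives

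$$\pi(\nu(\gamma)-n)/L\le\xi(\gamma-2\varepsilon). \tag{3.14}$$

If $2\varepsilon\le\gamma<2-2\varepsilon$, then on $[\gamma,\gamma+2\varepsilon]$ we have $|\xi'(t)|\ge(\gamma/t)^2|\xi'(\gamma)|$. The integral of $(\gamma/t)^2$ over this interval is at least $\varepsilon$, so

$$\pi(\nu(\gamma)+n)/L\ge\xi(\gamma+2\varepsilon). \tag{3.15}$$

Let $\sigma=\min(\sigma_k,2)$. If $\sigma>3\varepsilon$, use (3.14) at $\gamma=\sigma-\varepsilon$, where $\nu(\gamma)\ge k$, to get

$$\sigma\le s\big(\pi(k-n)_+/L\big)+3\varepsilon.$$

This is trivially true if $\sigma\le3\varepsilon$.

Next take $\gamma=\max(\sigma,2\varepsilon)$. If $\gamma+2\varepsilon<2$, then $\nu(\gamma)<k$, and (3.15) gives $\gamma+2\varepsilon\ge s(\pi(k+n)/L)$. This is trivially true if $\gamma+2\varepsilon\ge2$. Thus

$$\sigma\ge s\big(\pi(k+n)/L\big)-4\varepsilon.$$

By (3.12), $\pi|s'|<5$, and (2.4) follows.

Finally, (3.1) and (3.2) show that the map to the innovations $e_i+v_i$ has orthogonal rows of lengths $\sqrt{r_i}$. It differs from $T$ by a matrix of norm 1. Weyl's inequality therefore gives $\nu(\gamma)\le\#\{i:\sqrt{r_i}>\gamma-1\}$. For $\gamma>2$, each such index contributes to $S$ at least a positive constant depending only on $\gamma$. ∎

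*Proof of Corollary 2.2.* We use a variant of the standard determinant telescoping argument [15]. Let $X_i=\bar h^2P_i$ and $u_i=h_i/\bar h$. The function $x^2/(1+x)$ is convex on $x\ge0$ and vanishes at $0$, while $u_iu_i^*\le1$ and $u_iX_iu_i^*=r_i-1$. By Jensen's inequality,

$$\frac{\det(I+X_{i+1})}{\det(I+X_i)}=1-\frac{u_iX_i^2(I+X_i)^{-1}u_i^*}{r_i}\le1-q_i^2.$$

Hence $-\sum_i\log(1-q_i^2)\le n\log(1+\mu\bar h^2)$. For $0\le q<1$,

$$-q\log(1-q)=\sum_{j\ge1}\Big(\frac{q^{2j}}{2j-1}+\frac{q^{2j+1}}{2j}\Big)\le-\frac32\log(1-q^2).$$

This proves the bound on $S$. The other claims follow from (2.4), and from (2.3) with $\xi(1)=\sqrt3/2$. ∎

*Proof of Theorem 2.3.* Sufficiency follows from (2.3).

For necessity, associate with each problem the probability measure on $[0,1]$ that places mass $(\log r_i)/L$ at $q_i$. Its mean is $S/L$. By compactness it suffices to show that every weak limit point $\tau$ of these measures is concentrated at $0$.

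Take $\gamma\le1$ regular for all the problems, which excludes only countably many values. Then $\xi\ge\sqrt3/(2\gamma)$ and $\gamma^3\xi^2\ge3\gamma/4$. Lemma 3.4, together with $\psi_i<2\pi$ and $\log r_i\ge q_i$, gives

$$\frac{\psi_i}{\xi\log r_i}\le f_\gamma(q_i),\qquad f_\gamma(q)=\min\Big(1+\frac{14q}\gamma,\ \frac{8\gamma}q\Big),\quad f_\gamma(0)=1.$$

The function $f_\gamma$ is continuous on $[0,1]$ and at most 15. Since $\pi(\nu-n)\le\sum_i\psi_i$, the assumed limit implies $1\le\int f_\gamma\,d\tau$. As $\gamma\to0$, $f_\gamma$ tends pointwise to the indicator of $\{0\}$. Dominated convergence gives $\tau(\{0\})=1$. ∎

### 3.5 The lower bound for the norm

*Proof of Theorem 2.4.* We may assume $\sigma_1<2$. Let $\sigma_1<\gamma<2$. Then $\gamma^2I-M>0$, so $\gamma$ is regular, all $D_i$ are positive, and $Y_i\ge P_i>0$. We claim that

$$\psi_i\ge\xi\log r_i. \tag{3.16}$$

Fix $i$ and write $a=r_i-1$ and $C=P_{i+1}^{-1/2}$. The vector $u=CP_ih_i^*/\sqrt{ar_i}$ has unit length, and $h_iC^{-1}=\sqrt{a/r_i}\,u^*$. For $0\le t\le a$ put $c(t)=t/(\gamma^2(1+t))$ and

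$$P(t)=I+tuu^*,\qquad Z(t)=CY_{i+1}C+tuu^*,\qquad Y(t)^{-1}=Z(t)^{-1}-c(t)uu^*.$$

The pair $(P,Y)$ equals $(CP_{i+1}C,CY_{i+1}C)$ at $t=0$ and $(CP_iC,CY_iC)$ at $t=a$. The expression for $Y(t)^{-1}$ decreases with $t$ and is positive definite at $t=a$. Hence $Y(t)$ exists and is positive definite throughout. By (3.10),

$$\psi_i=\int_0^a\operatorname{Im}\operatorname{tr}\big[(zP-Y)^{-1}(zuu^*-\dot Y)\big]\,dt.$$

Since $YZ^{-1}u=u+cYu$,

$$\dot Y=(u+cYu)(u+cYu)^*+\frac{Yuu^*Y}{\gamma^2(1+t)^2}.$$

Let $\tau_t$ be the spectral measure of $P^{-1/2}YP^{-1/2}$ at $u$. It is a probability measure on $(0,\infty)$. Using $Pu=(1+t)u$, the integrand becomes

$$\frac y{1+t}\int\frac{(1+t\lambda/\gamma^2)^2-\lambda+\lambda^2/\gamma^2}{|z-\lambda|^2}\,d\tau_t(\lambda).$$

Now $|z-\lambda|^2=\gamma^2(1-\lambda+\lambda^2/\gamma^2)$, so this is at least $y/(\gamma^2(1+t))=\xi/(1+t)$. Integration proves (3.16).

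With $\nu=0$, (3.8) and (3.16) give $\xi L\le n\beta$. Here $\gamma=2\sin(\beta/2)$ and $\xi=\frac12\cot(\beta/2)$, so $\beta\ge\beta_0$. Letting $\gamma\downarrow\sigma_1$ proves the first inequality. The second holds because $2\sin(\beta_0/2)=s(n\beta_0/L)\ge s(n\pi/L)$.

For sharpness, apply (3.11) along each of the $n$ axes, with $\log\rho=L/(nm)$. Then $\sigma_1=\Gamma_\rho(m;1,0)$. Fix $\gamma$ with $2\sin(\beta_0/2)<\gamma<2$ and let $m\to\infty$. The formula $\theta=\arg J_\rho$ from Lemma 3.2 gives $\theta(\rho,\gamma)=(\xi+o(1))\log\rho$. Hence

$$m\theta(\rho,\gamma)-\beta(\rho,\gamma)\ \longrightarrow\ \xi L/n-\beta(1,\gamma)<0,$$

and so $\sigma_1<\gamma$ for large $m$. ∎

## 4 Example

Take $n=2$, $N=4$ and any inputs for which every $r_i$ equals 4. Theorem 1.1 gives $1\le\sigma_1\le3$. Table 4.1 lists the bounds of Theorem 2.1, together with the true values when (3.11) is applied along one axis or along two. In these two cases $M$ consists of Kac–Murdock–Szegő blocks $[3\cdot2^{-|i-j|}]$ of order four and two, respectively.

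| $k$ | Lower bound | One axis | Two axes | Upper bound |
|---|---|---|---|---|
| 1 | 2.121 | 2.501 | 2.121 | 2.501 |
| 2 | 1.570 | 1.732 | 2.121 | 2.121 |
| 3 | 1.225 | 1.272 | 1.225 | 1.570 |
| 4 | 1.052 | 1.061 | 1.225 | 1.225 |

Table 4.1: Singular values of RLS for $n=2$, $N=4$ and $r_i=4$. These two input sequences attain five of the eight bounds.

In the example of [1] the inputs are scalars $\pm1$, so $L=\log(1+\mu N)$. For $N=50$, Theorem 2.4 gives $\sigma_1\ge1.49$ at $\mu=0.9$ and $\sigma_1\ge1.57$ at $\mu=2$, compared with 1.24 and 1.55 in [1]. At $\mu=5$ and $\mu=10$ the first sample dominates the norm, and the lower bounds tabulated in [1] are the larger ones.

Up to signs, $M$ in this example is the Hilbert $L$-matrix $[(\mu^{-1}+\max(i,j))^{-1}]$. For fixed $\mu>0$ and $0<\gamma<2$, (2.3) and Corollary 2.2 give

$$\nu(\gamma)=\frac1\pi\sqrt{\frac1{\gamma^2}-\frac14}\ \log N+O(1).$$

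This replaces the $o(\log N)$ remainder in [9, Theorem 1] by a bounded one.
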